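\documentclass[prl,reprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\eq}{\mathrm{eq}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Level-crossing proof of the Fredholm equation for
integrate-and-fire oscillators with colored noise input}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short probabilistic proof of the integral equation that van
Vreeswijk and Farkhooi obtained for the event rate of a leaky
integrate-and-fire oscillator driven by constant input and
Ornstein-Uhlenbeck noise. By Rice's formula, the kernel compares the
threshold crossings of two paths without reset, one started at the threshold
and one at the reset potential. In equilibrium the second path is, in law, the
first one delayed by an inter-event interval. The equation follows from this
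observation, without a Fokker-Planck equation. We also prove that it has only
one integrable solution, and that this solution gives the long-run event rate
from every subthreshold initial state. The results hold for every mean input
and all positive noise amplitudes and time constants.
\end{abstract}

\maketitle

Threshold systems driven by correlated noise are common in physics and
biology, and their event rates are seldom known exactly. For the leaky
integrate-and-fire (LIF) neuron, the classical results are approximations for
fast noise \cite{fast} or slow noise \cite{slow}. Van Vreeswijk and Farkhooi
\cite{vVF} covered all correlation times with a Fredholm equation of the second
kind, which they derived from the Fokker-Planck equation (FPE). A separate line
of work uses Rice's theory of level crossings \cite{Rice}. It expresses the
first-passage density as an infinite series of multiple-crossing rates, which
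is then approximated \cite{crossings}.

In this letter, we show that the single-crossing rate is enough to prove the
Fredholm equation. The argument follows one path, without reset, through one
inter-event interval. We then prove that the solution is unique and that the
equilibrium rate exists, two facts that are stated without proof in the text of
Ref.~\cite{vVF}.

The model has a voltage $x$ and an input variable $y$, with
\begin{align}
dx&=\alpha_m(\mu-x+\Sigma y)\,dt,\nonumber\\
dy&=-\alpha_s y\,dt+\sqrt{\alpha_s}\,dW. \label{system}
\end{align}
Here $W$ is a standard Brownian motion and
$\Sigma=\sigma\sqrt{1+\alpha_s/\alpha_m}$. When $x$ reaches $1$, an event is
recorded and $x$ is reset to $0$, while $y$ keeps its value. The velocity at
the threshold is $\aleph(y)=\alpha_m(\mu-1+\Sigma y)$, which is positive on
$I=(y_-,\infty)$, where $y_-=(1-\mu)/\Sigma$. Let $N_t(B)$ be the number of
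events up to time $t$ at which $y\in B$.

We call a solution of Eq.~\eqref{system} without reset a \textit{free path},
and write $\Prob_z$ and $\E_z$ for its law and expectation when it starts at
$z=(x',y')$. Its density $\hat\rho(x,y,t|z)$ is Gaussian and converges, both
pointwise and in $L^1$, to the stationary Gaussian density $\hat\rho_\eq(x,y)$.
For $a\in\{0,1\}$ put $p_a(y,t|y')=\hat\rho(1,y,t|a,y')$. The equation of
Ref.~\cite{vVF} reads, for $y\in I$,
\begin{align}
r(y)&=\aleph(y)\Big[\hat\rho_\eq(1,y)-\int_I dy'\,K(y,y')\,r(y')\Big],
\label{fredholm}\\
K(y,y')&=\int_0^\infty dt\,\big[p_1(y,t|y')-p_0(y,t|y')\big].
\label{kernel}
\end{align}

We prove the following theorem. \textit{Let $\mu\in\mathbb R$ and
$\sigma,\alpha_m,\alpha_s>0$. Up to null sets, Eq.~\eqref{fredholm} has exactly
one integrable solution $r_\eq$, and it is continuous and nonnegative. From
every initial state with $x'<1$, almost surely all events have $y\in I$, and
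for every Borel set $B\subset I$,
\begin{equation}
\lim_{t\to\infty}\frac{N_t(B)}{t}=\int_B dy\,r_\eq(y)
\label{rate}
\end{equation}
almost surely and in mean. In particular, the event rate is
$R_\eq=\int_I dy\,r_\eq(y)$.}

The derivation in Ref.~\cite{vVF} adds a sink and a source to the FPE and
writes the solution as an integral over all past resets. It evaluates this
density at the threshold, where the density is discontinuous, and then passes
to an assumed steady state. By Eq.~\eqref{rate}, the event rate of any such
steady state is the $r_\eq$ of the theorem.

We measure time in units of $1/\alpha_m$, which leaves the form of
Eq.~\eqref{fredholm} unchanged. Thus $\alpha_m=1$, and we write $\alpha$ for
$\alpha_s$. Two bounds are read off from the Gaussian density in the
Supplemental Material below. For compact $B\subset I$, uniformly in $y'\in I$,
\begin{equation}
p_a(y,t|y')\le C_B \qquad (y\in B,\ t>0), \label{short}
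\end{equation}
and for all $y,y'\in I$ and $t\ge1$,
\begin{equation}
\aleph(y)\,|p_1-p_0|\le C e^{-t}\,e^{-c(y-y'e^{-\alpha t})^2}. \label{long}
\end{equation}
Here $c$ and $C$ denote positive constants that may change from line to line.
It follows that $K$ is bounded on $B\times I$ and continuous in $y$.

To \textit{interpret the kernel}, we use Rice's formula in its standard form
\cite{Rice,AW}. Suppose that $x$ is a Gaussian process with $C^1$ paths and that
$(x(t),\dot x(t))$ has a density $q_t$ for each $t>0$. Then almost surely no
$t>0$ has $x(t)=1$ and $\dot x(t)=0$, and the points $(t,v)=(t,\dot x(t))$ with
$x(t)=1$ have mean density $|v|\,q_t(1,v)$.

An upcrossing of a free path is a time at which $x=1$ and $y\in I$. Let
$S_L(\varphi)$ be the sum of $\varphi(y)$ over the upcrossings in $[0,L]$,
including one at time $0$ if the path starts at the threshold. Since
$\dot x=\aleph(y)$ at an upcrossing, for $\varphi\ge0$ and $y'\in I$ we have
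\begin{equation}
\E_{a,y'}S_L(\varphi)=a\varphi(y')+\int_0^L\!dt\!\int_I dy\,
\varphi\,\aleph\,p_a(y,t|y').
\label{rice}
\end{equation}
Call a bounded Borel function $\varphi$ \textit{admissible} if
$\E_{a,y'}S_1(|\varphi|)$ is bounded in $a$ and $y'$. By Eq.~\eqref{short}, the
indicator $f$ of a compact set $B\subset I$ is admissible. For admissible
$\varphi$, the integral of $|\varphi|\aleph|p_1-p_0|$ over $y\in I$ and $t>0$
is bounded in $y'$: use Eq.~\eqref{rice} for $t\le1$ and Eq.~\eqref{long} for
$t\ge1$. Subtracting the two cases of Eq.~\eqref{rice} therefore gives
\begin{align}
\cA\varphi(y')&\equiv\varphi(y')+\int_I dy\,\varphi(y)\aleph(y)K(y,y')
\nonumber\\
&=\lim_{L\to\infty}\big[\E_{1,y'}S_L(\varphi)-\E_{0,y'}S_L(\varphi)\big],
\label{count}
\end{align}
with bounded convergence in $y'$. So $\cA$, the adjoint of the operator in
Eq.~\eqref{fredholm}, counts the upcrossings gained by starting at the
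threshold instead of at the reset potential.

For a free path started below the threshold, let $T$ be the first time at which
$x=1$, and let $Y=y(T)$. There are no tangencies, so $Y\in I$. The values of
$y$ at successive events of the oscillator form a Markov chain on $I$, with
kernel $H(y',B)=\Prob_{0,y'}(Y\in B)$. In the last step of the proof we check,
independently of Eq.~\eqref{fredholm}, that $H$ has a unique invariant law
$\nu$, that $\overline T=\E_{0,\nu}T$ is finite, and that
\begin{equation}
N_t(B)/t\to\nu(B)/\overline T \label{lln}
\end{equation}
almost surely and in mean. The subscript $\nu$ means that $y'$ is drawn from
$\nu$.

To \textit{obtain the Fredholm equation}, put $u(y',L)=\E_{1,y'}S_L(f)$, with
$u=0$ for $L<0$. A free path started at $(0,y')$ makes its first upcrossing at
time $T$ and continues from $(1,Y)$. If $y'$ has law $\nu$, so does $Y$. The
strong Markov property gives
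\begin{multline}
\E_{1,\nu}S_L(f)-\E_{0,\nu}S_L(f)\\
=\E_{0,\nu}\big[u(Y,L)-u(Y,L-T)\big].
\label{shift}
\end{multline}
By Eqs.~\eqref{short} and \eqref{rice}, the bracket lies between $0$ and
$1+CT$. For $L>T$ it equals $\int_{L-T}^L dt\int_B dy\,\aleph\,p_1(y,t|Y)$,
which tends to $T\int_B dy\,\aleph\,\hat\rho_\eq(1,y)$. Dominated convergence
and Eq.~\eqref{count} yield
\begin{multline}
\nu(B)+\int_B dy\,\aleph(y)\int_I K(y,y')\,\nu(dy')\\
=\overline T\int_B dy\,\aleph(y)\,\hat\rho_\eq(1,y).
\label{weak}
\end{multline}
This holds for every compact $B\subset I$. Hence $\nu/\overline T$ has a
continuous density $r_\eq\ge0$, and this density solves Eq.~\eqref{fredholm}.
Equation~\eqref{lln} becomes Eq.~\eqref{rate}.

To \textit{prove uniqueness}, we choose $\varphi$ so that the count telescopes.
Let $U_1,U_2,\dots$ be the values of $y$ at the successive upcrossings of a
free path, and let $J$ be the number of upcrossings in $[0,L]$. Let $h(z)$ be
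the $\Prob_z$-mean of $f(y)$ at the first upcrossing at a strictly positive
time. An upcrossing that never occurs contributes zero. Set
$\varphi(y)=f(y)-h(1,y)$. By the strong Markov property at each upcrossing,
\begin{equation*}
\E_zS_L\big(h(1,\cdot)\big)=\E_z\sum_{j=1}^{J}f(U_{j+1})\le \E_zS_L(f)+1
\end{equation*}
for $z=(a,y')$. Thus $\varphi$ is admissible, and
\begin{align}
\E_zS_L(\varphi)&=\E_z\big[f(U_1)-f(U_{J+1})\big]\nonumber\\
&=\E_zf(U_1)-\E_zh\big(x(L),y(L)\big).
\label{telescope}
\end{align}
As $L\to\infty$, the last expectation tends to $\int h\hat\rho_\eq$, which does
not depend on $z$. The first is $f(y')$ for $a=1$ and $H(y',B)$ for $a=0$.
Equation~\eqref{count} now gives
\begin{equation}
\cA\varphi(y')=f(y')-H(y',B). \label{factor}
\end{equation}

Let $r$ be any integrable solution of Eq.~\eqref{fredholm}, and put
$\delta=r-r_\eq$. Then $\delta+\aleph K\delta=0$. Multiplying by $\varphi$ and
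integrating, we find $\int_I\delta\,\cA\varphi=0$; admissibility justifies the
exchange of integrals. By Eq.~\eqref{factor}, the signed measure
$\delta(y)\,dy$ is invariant under $H$. Its positive and negative parts are
also invariant, because $\delta^\pm\le\delta^\pm H$ and $H$ preserves mass. Both
are therefore multiples of $\nu$, and $\delta=\lambda r_\eq$ for some constant
$\lambda$. Then
$0=\delta+\aleph K\delta=\lambda\aleph\hat\rho_\eq(1,\cdot)$, so $\lambda=0$.

It remains to \textit{establish the equilibrium}, that is, the claims leading
to Eq.~\eqref{lln}. We use Foster's criterion \cite{MT}. Suppose that a Markov
kernel $P$ satisfies $P(w,\cdot)\ge\beta$ for all $w$ in a set $F$, where
$\beta$ is a nonzero measure. Suppose also that $PV\le V-\frac12+C\,1_F$ for a
finite function $V\ge0$ that is bounded on $F$. Then $P$ has a unique invariant
law, and from every initial state the time average of any function integrable
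under that law converges almost surely to its mean.

First, $\E_zT<\infty$ whenever $x'<1$. To see this, let $n_+\ge T$ be the first
integer time $n\ge1$ with $x(n)>1$. Kac's return-time formula \cite{Kac}
states that $\int_{x'>1}dz\,\hat\rho_\eq(z)\,\E_zn_+\le1$. The one-step
transition density is positive everywhere, so $\E_zn_+$ is also finite for
almost every $z$ with $x'<1$. For fixed noise, $x(t)$ is an increasing affine
function of $x'$ and of $y'$, so it is finite for every such $z$. The same
monotonicity shows that $T\downarrow0$ as $y'\to\infty$. Thus
$m(y')=\E_{0,y'}T$ is at most $m(y_-)$ on $I$ and decreases to zero.

Next, put $V(y)=\Sigma^2y^2/(2\alpha)$ and $D=\mu^2+\Sigma^2/2$. By It\^o's
formula, the drift of $x^2+V(y)$ is $D-(x-\mu)^2-(x-\Sigma y)^2\le D$. Between
times $0$ and $T$, the term $x^2$ rises from $0$ to $1$. Optional stopping and
Fatou's lemma give
\begin{equation}
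\E_{0,y'}V(Y)\le V(y')-1+D\,m(y'). \label{drift}
\end{equation}
Choose $M\in I$ with $Dm(M)\le\frac12$. The drift condition then holds with
$F=(y_-,M]$.

To find $\beta$, choose $\theta>0$ with $\Prob_{0,M}(T>\theta)>0$, and put
\begin{equation*}
g_1=\Sigma t\,[1-t/\theta]_+^3,\quad
g_2=\frac{g_1+\dot g_1}{\Sigma},\quad
k=\frac{\dot g_2+\alpha g_2}{\sqrt\alpha}.
\end{equation*}
Let $(x,y)$ be the free path from $(0,M)$, and let $0\le s\le M-y_-$. Then
$(x-sg_1,y-sg_2)$ is the free path from $(0,M-s)$ driven by $dW-sk\,dt$. By the
Cameron-Martin formula \cite{CM}, this noise is Brownian under the weight
$Z_s=\exp(s\int k\,dW-\frac12s^2\int k^2dt)$. The new voltage never exceeds the
old one, and the two paths coincide after time $\theta$. They therefore have
the same $(T,Y)$ on the event $T>\theta$. Hence, for all $y'\in F$ and all
Borel sets $A$,
\begin{multline}
\Prob_{0,y'}\big((T,Y)\in A\big)\\
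\ge\E_{0,M}\big[\min_sZ_s;\ T>\theta,\ (T,Y)\in A\big]\equiv\beta(A).
\label{minor}
\end{multline}
The minimum is positive, so $\beta\ne0$.

Let $Y_n$ be the value of $y$ at the $n$th event, and $T_n$ the interval that
ends at this event. By Eqs.~\eqref{drift} and \eqref{minor}, Foster's criterion
applies both to the chain $Y_n$ and to the chain $(T_n,Y_n)$. It gives the
unique invariant law $\nu$, with $0<\overline T\le m(y_-)$. It also shows that,
almost surely, $(T_1+\dots+T_n)/n\to\overline T$ and the fraction of
$Y_1,\dots,Y_n$ in $B$ tends to $\nu(B)$. This proves Eq.~\eqref{lln} almost
surely. Finally, each reset lowers $|x|$ by one, and between resets $|x|$ grows
at rate at most $|\mu+\Sigma y|$. Thus
$N_t(I)\le|x'|+\int_0^tdt'\,|\mu+\Sigma y(t')|$. So $N_t(B)/t$ is bounded in
$L^2$ for $t\ge1$, and it converges in mean as well. This completes the proof.

In summary, the Fredholm equation expresses a delay. Starting at the reset
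potential postpones the free crossings by a mean time $\overline T=1/R_\eq$, and
the number of crossings lost is $\overline T$ times the stationary Rice rate.
Given the equilibrium that Ref.~\cite{vVF} assumes, the derivation consists of
Eqs.~\eqref{count} and \eqref{shift}. The density of the oscillator with reset
never appears, so no existence theory or boundary values are needed for it, and
there is no sum over past resets. The fast- and slow-noise expansions of
Ref.~\cite{vVF} are perturbative applications of Eq.~\eqref{fredholm}; we
neither use nor rederive them.

Several ideas come from earlier work. The equation and its kernel are those of
Ref.~\cite{vVF}. Splitting a free path at its first passage is the classical
renewal argument \cite{Siegert}, which McKean \cite{McKean} and Benedetto et al.\
\cite{BSZ} applied to two-dimensional diffusions. Equations~\eqref{shift} and
\eqref{factor} are modeled on the identities for the fundamental matrix of a
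finite Markov chain \cite{KS}, with upcrossings in place of visits to a state.
Leli\`evre et al.\ \cite{LRR} studied the chain of boundary crossings of
Langevin dynamics and related it to mean transition times. Dou et al.\
\cite{Dou} used drift and minorization conditions to prove ergodicity of a
conductance-based integrate-and-fire model.

The two counting identities, Eqs.~\eqref{shift} and \eqref{telescope}, rest on
the strong Markov property and not on linearity. They may therefore be useful
for nonlinear oscillators as well. For such a model one would have to verify
Rice's formula, bounds replacing Eqs.~\eqref{short} and \eqref{long}, and the
ergodicity of the free path and of the event chain.

\section*{Supplemental Material}

We prove Eqs.~\eqref{short} and \eqref{long}. Put
$b(t)=\Sigma\int_0^tds\,e^{-(t-s)-\alpha s}$, which is positive for $t>0$. The
free path from $(x',y')$ has mean
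\begin{equation*}
\big(\mu+(x'-\mu)e^{-t}+y'b(t),\ y'e^{-\alpha t}\big)
\end{equation*}
and covariance
\begin{equation*}
\Gamma(t)=\alpha\int_0^tds
\begin{pmatrix}b(s)^2&b(s)e^{-\alpha s}\\
b(s)e^{-\alpha s}&e^{-2\alpha s}\end{pmatrix}.
\end{equation*}
This matrix is positive definite for $t>0$ and increases to a finite limit,
which gives the convergence to $\hat\rho_\eq$. Let $G_t$ be the centered
Gaussian density with covariance $\Gamma(t)$. Then
$p_a(y,t|y')=G_t(\xi_a,\zeta)$, where
\begin{equation*}
\xi_a=1-\mu-(a-\mu)e^{-t}-y'b(t),\qquad \zeta=y-y'e^{-\alpha t}.
\end{equation*}

For \textit{short times}, $b(t)=\Sigma t+O(t^2)$. Hence
$\Gamma_{xx}\sim\alpha\Sigma^2t^3/3$, $\Gamma_{yy}\sim\alpha t$, and
$\det\Gamma\sim\alpha^2\Sigma^2t^4/12$. The quadratic form of $\Gamma^{-1}$ at
$(\xi,\zeta)$ is at least $\max(\xi^2/\Gamma_{xx},\zeta^2/\Gamma_{yy})$, so for
$t\le1$,
\begin{equation*}
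p_a\le Ct^{-2}\exp\big[-c\,(\xi_a^2/t^3+\zeta^2/t)\big].
\end{equation*}
Let $y\in B$ and $\kappa=\min B-y_->0$. If $|\zeta|<\kappa/2$ and $t$ is small,
then $y'$ lies in a bounded set and $y'-y_-\ge\kappa/4$. In that case
$\xi_1=-t\aleph(y')+O(t^2)$ and $\xi_0=1+O(t)$, so $|\xi_a|\ge ct$. Whether or
not $|\zeta|<\kappa/2$, we get $p_a\le Ct^{-2}e^{-c/t}$ for $t\le t_0$, where
the constants and $t_0>0$ depend on $B$ but not on $y'$. For $t\ge t_0$ we have
$p_a\le(2\pi)^{-1}[\det\Gamma(t_0)]^{-1/2}$. This proves Eq.~\eqref{short}.

For \textit{long times}, $t\ge1$, we have
$\Gamma(1)\le\Gamma(t)\le\Gamma(\infty)$, and so
$|\nabla G_t(\xi,\zeta)|\le Ce^{-c(\xi^2+\zeta^2)}$. Since
$\xi_0-\xi_1=e^{-t}$, the mean value theorem gives
\begin{equation*}
|p_1-p_0|\le Ce^{-t}e^{-c(\xi^2+\zeta^2)}
\end{equation*}
for some $\xi\in[\xi_1,\xi_0]$. Moreover,
$b(t)\ge\Sigma(1-e^{-1})e^{-\alpha t}$, so
$|y'|e^{-\alpha t}\le C|y'|b(t)\le C(1+|\xi|)$. Therefore
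$\aleph(y)\le C(1+|\xi|+|\zeta|)$. This factor is absorbed by decreasing $c$,
which proves Eq.~\eqref{long}.

\end{document}
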